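# Budget Additivity in Prediction Markets With Set Theoretic Beliefs

Claude

*Autonomous unpublished manuscript*

A prediction market is budget additive if agents who share a belief and trade in turn reach the same price as one agent who holds all of their money. Devanur, Dudík, Huang and Pennock proved this for point beliefs under an acute angles condition. We extend their theorem to agents whose belief is a set and who maximize worst case expected profit, and we determine how far the extension goes. We assume finitely many outcomes and a regular, bounded loss cost function with informative prices. Belief sets are compact convex subsets of the relative interior of the price polytope. If acute angles hold at interior prices, the market has a single polytope $P$ with the following property: all translated and rescaled copies of a set $S$ are budget additive if and only if $S$ is a deformation of $P$. The earlier theorem is the case where $S$ is a point.

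We then make the classification explicit. Under the logarithmic market scoring rule (LMSR), a belief set is budget additive if and only if it is the core of a convex capacity. Among complete markets with at least three outcomes, only LMSR is budget additive for all such cores. We also find $P$ for independent LMSRs and, given acute angles, for the quadratic cost and for every steep complete market.

## 1. INTRODUCTION

A prediction market turns trades into a forecast. An agent who thinks that a security is mispriced buys or sells it, and an automated market maker moves the price in response [Hanson 2007; Abernethy et al. 2011]. An agent with little money can move the price only a little. The forecast therefore depends on whether many small agents can do the work of one large agent.

[Devanur et al. n.d.] studied this question under the *natural budget constraint* of [Fortnow and Sami 2012], which caps an agent's loss in every outcome. Their main theorem gives conditions for *budget additivity*: two agents with a common belief and budgets $B$ and $B'$, trading in turn, leave the price where a single agent with budget $B+B'$ would leave it. The key condition is called *acute angles*. The common belief is a point, so the agents must agree on the exact expectation of every security.

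The same paper also introduces *set theoretic beliefs*. Here an agent knows only that the expectation lies in a convex set, and maximizes the profit guaranteed over that set. These agents are analyzed without budgets. We ask for which belief sets budgets add up. Our results, under the standing assumptions of Section 2, are as follows.

— A budget acts as an enlargement of the belief set. The agent moves the price to a Bregman projection onto a Minkowski average of the belief set and the price polytope. A belief set is budget additive exactly when these projections preserve faces (Lemmas 3.1 and 4.2).

— Call a shape budget additive if all of its translated and rescaled copies are. We characterize these shapes in every market (Theorem 4.4). If acute angles hold at interior prices, they are the deformations of one polytope $P$, and they include all deformations of the price polytope. Otherwise there are none. In particular, no market of dimension at least two is budget additive for all belief sets.

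— Under LMSR, an individual belief set is budget additive if and only if it is the core of a convex capacity. For several questions priced by independent LMSRs, the budget additive sets are the products of cores (Theorem 5.2). For example, lower and upper bounds on the probability of each outcome define a core. Under the quadratic cost, only deformations of the price polytope can be budget additive (Theorem 5.3).

— In a complete market with acute angles that is steep, meaning that prices approach the boundary only under unbounded trades, $P$ is an explicit sum of simplices (Theorem 5.4). With at least three outcomes, LMSR is the only complete market, steep or not, in which all cores are budget additive (Theorem 5.6).

**Other related work**

The closest work is the published version of the paper above [Devanur et al. 2015]. It proves budget additivity under acute angles without assuming informative prices, applies this to independent LMSRs, and conjectures a converse. Its additivity results concern point beliefs. We take our regularity assumption from that version and keep informative prices from the manuscript. Perpendiculars, acute angles, and the idea of following the price one segment at a time are due to these authors.

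Without budgets, the link between worst case profit and Bregman projection goes back to [Grünwald and Dawid 2004]; see also [Chambers 2008]. Cores of convex capacities have least favorable elements that do not depend on the loss function [Huber and Strassen 1973; Fujishige 1980], and [Schied 2005] used this to reduce robust investment to investment under one prior. That work suggests the sufficiency half of our result for a single LMSR, although our proof does not use it. A Euclidean relative of our question, whether a gradient flow agrees with one-step regularization, is studied by [Burger et al. 2016]. The sums of simplices in Section 5 are those of [Postnikov 2009; Ardila et al. 2010]. Our separable events are modeled on the separable groups of goods of [Gorman 1968].

## 2. PRELIMINARIES

Let $\Omega$ be a finite set of outcomes with payoff vectors $\phi(\omega)\in\mathbb R^n$. The *price polytope* is $\mathcal M=\operatorname{conv}\phi(\Omega)$, which we assume is not a point. Let $V$ be the linear space parallel to its affine hull. We write $\operatorname{ri}$ for relative interior.

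The market maker uses a differentiable convex cost function $C:\mathbb R^n\to\mathbb R$. The price in state $q$ is $p(q)=\nabla C(q)$. Moving the state from $q_0$ to $q$ has expected utility
$$U(q,\mu;q_0)=(q-q_0)\cdot\mu-C(q)+C(q_0)$$
under the expectation $\mu\in\mathcal M$. Utilities of consecutive trades add; this is *path independence*. With $C^*$ the convex conjugate, the Bregman divergence is $D(q,\mu)=C(q)+C^*(\mu)-q\cdot\mu$. It is non-negative and vanishes exactly when $p(q)=\mu$.

The following assumptions hold throughout.

ASSUMPTION 1 (REGULAR COST). *$C^*$ is finite on $\mathcal M$ (bounded loss), and $\operatorname{ri}\mathcal M\subseteq\operatorname{ri}\operatorname{dom}C^*$.*

ASSUMPTION 2 (INFORMATIVE PRICES). *For $\mu\in\mathcal M$, the divergence $D(q,\mu)$ depends on $q$ only through $p(q)$.*

ASSUMPTION 3 (NON-DEGENERATE BELIEFS). *A belief set $\mathbb B$ is a non-empty compact convex subset of $\operatorname{ri}\mathcal M$.*

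For $\mu\in\mathcal M$ we have $U(q,\mu;q_0)=D(q_0,\mu)-D(q,\mu)$. Let $R$ be the restriction of $C^*$ to $\mathcal M$. The *$V$-component* of a vector is its orthogonal projection onto $V$.

LEMMA 2.1. *$R$ is strictly convex and continuously differentiable on $\operatorname{ri}\mathcal M$, and its gradient $g:\operatorname{ri}\mathcal M\to V$ is injective with open image. Every $\nu\in\operatorname{ri}\mathcal M$ is the price of some state, and every such state has $V$-component $g(\nu)$.*

PROOF. By Assumption 1, $p^{-1}(\nu)=\partial C^*(\nu)$ is non-empty. By the sum rule [Rockafellar 1970, Theorem 23.8], the $V$-components of its elements are exactly the subgradients of $R$ at $\nu$ in $V$. By Assumption 2 they coincide. Hence $R$ is continuously differentiable [Rockafellar 1970, Theorems 25.1 and 25.5]. If $p(q)=\nu\ne\mu$, then $R(\mu)-R(\nu)-g(\nu)\cdot(\mu-\nu)=D(q,\mu)>0$. So $R$ is strictly convex and $g$ is injective. Its image is open by invariance of domain. □

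*Example 2.2.* The quadratic cost $C(q)=\frac12\|q\|^2$ satisfies Assumptions 1 and 2 for any payoffs. Here $g(\nu')-g(\nu)=\nu'-\nu$.

*Example 2.3.* For non-empty $T\subseteq[n]=\{1,\dots,n\}$, let $\Delta_T=\operatorname{conv}\{e_i:i\in T\}$. A *complete market* has $\mathcal M=\Delta_{[n]}$. More generally, partition $[n]$ into blocks $N_1,\dots,N_m$, one for each question, and let $\mathcal M$ be the product of the simplices on the blocks. *Independent LMSRs* with liquidities $\beta_j>0$ have cost
$$C(q)=\sum_j\beta_j\ln\sum_{i\in N_j}e^{q_i/\beta_j}.$$
Assumptions 1 and 2 hold, and $g_i(\nu)=\beta_j\ln\nu_i$ for $i\in N_j$, up to a constant on each block. The case $m=1$ is LMSR.

A *shape* is a non-empty compact convex set $S$ with $S-S\subseteq V$. For $a\in\mathbb R^n$, put
$$\sigma_S(a)=\min_{y\in S}a\cdot y,\qquad S^a=\operatorname*{argmin}_{y\in S}a\cdot y.$$
The face $S^a$ depends only on the $V$-component of $a$, and we pass to that component when convenient. Two elementary facts will be used often.

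**(F1)** If $y\in S$ and $y'\in S'$, then $y+y'\in(S+S')^a$ if and only if $y\in S^a$ and $y'\in S'^a$.

**(F2)** $\sigma_S(a+b)\ge\sigma_S(a)+\sigma_S(b)$. Equality holds if and only if $S^a\cap S^b\ne\emptyset$, and then $S^{a+b}=S^a\cap S^b$.

Faces are always non-empty. The normal cone of a face $X$ of $\mathcal M$ is $K(X)=\{a\in V:X\subseteq\mathcal M^a\}$. It is a pointed polyhedral cone with relative interior $\{a\in V:\mathcal M^a=X\}$.

Let the shape $P$ be a polytope. A shape $S$ is a *deformation* of $P$ if $P^a\subseteq P^b$ implies $S^a\subseteq S^b$. Equivalently, $\sigma_S$ is linear on each normal cone of $P$. Points are deformations of every $P$, and so are the Minkowski summands of $P$.

## 3. BUDGET CONSTRAINTS

Fix a belief set $\mathbb B$. The guaranteed gain and the worst case loss of a trade are
$$G(q;q_0)=\min_{\mu\in\mathbb B}U(q,\mu;q_0),\qquad L(q;q_0)=-\min_{x\in\mathcal M}U(q,x;q_0).$$
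An agent with budget $B>0$ who finds the market in state $q_0$ solves
$$W(B;q_0)=\max\{G(q;q_0):L(q;q_0)\le B\}.\tag{1}$$

To describe the solution, consider the sets
$$\mathcal M_t=(1-t)\mathcal M+t\mathbb B,\qquad 0\le t\le1.$$
They shrink from $\mathcal M$ to $\mathbb B$, and they lie in $\operatorname{ri}\mathcal M$ for $t>0$. Their faces are $\mathcal M_t^a=(1-t)\mathcal M^a+t\mathbb B^a$. The *level* of a price is $\tau(\nu)=\max\{t:\nu\in\mathcal M_t\}$. For $a\in V\setminus\{0\}$ we have $\sigma_{\mathbb B}(a)>\sigma_{\mathcal M}(a)$, so $\sigma_{\mathcal M_t}(a)$ is strictly increasing in $t$. Therefore
$$\nu\in\mathcal M_t^a\ \text{ and }\ a\in V\setminus\{0\}\quad\Longrightarrow\quad\tau(\nu)=t.\tag{2}$$

For $t>0$, let $\pi_t(q_0)$ be the unique minimizer of $D(q_0,\cdot)$ over $\mathcal M_t$. By first-order optimality,
$$\nu=\pi_t(q_0)\iff\nu\in\mathcal M_t^{\,g(\nu)-q_0}.\tag{3}$$
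A Bregman projection onto a compact convex subset of $\operatorname{ri}\mathcal M$ is the unique minimizer of $R(\nu)-q_0\cdot\nu$ on that set. By compactness, it depends continuously on the $V$-component of $q_0$ and on the set, in the Hausdorff metric.

LEMMA 3.1 (PROJECTION LEMMA). *Let $q_0\in\mathbb R^n$ and $B>0$.*

(a) *There is a $t\in(0,1]$ such that moving the price to $\pi_t(q_0)$ has loss at most $B$, with equality if $t<1$.*

(b) *For any such $t$, the solutions of (1) are exactly the states with price $\pi_t(q_0)$. This price has level $t$, and $(1-t)/t$ is a supergradient of $W(\cdot\,;q_0)$ at $B$.*

PROOF. Let $\nu_t=\pi_t(q_0)$ and $a_t=g(\nu_t)-q_0$. Moving to any state with price $\nu_t$ has utility $D(q_0,\nu_t)+a_t\cdot(\mu-\nu_t)$ under $\mu\in\mathcal M$. So its gain $G_t$ and loss $L_t$ are continuous in $t$.

By (3), $\nu_t=(1-t)x+t\mu$ with $x\in\mathcal M^{a_t}$ and $\mu\in\mathbb B^{a_t}$. Since utility is affine in the expectation, $D(q_0,\nu_t)=tG_t-(1-t)L_t$. Thus every state $q$ satisfies
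$$tG(q;q_0)-(1-t)L(q;q_0)\le U(q,\nu_t;q_0)=tG_t-(1-t)L_t-D(q,\nu_t).\tag{4}$$
Taking $q=q_0$ gives $(1-t)L_t\le tG_t\le t\min_{\mathbb B}D(q_0,\cdot)$. Hence $L_t<B$ for small $t$. If $L_1\le B$, take $t=1$. Otherwise the intermediate value theorem gives $t<1$ with $L_t=B$. This proves (a).

For $t$ as in (a) and any $q$ with loss at most $\tilde B$, inequality (4) gives
$$G(q;q_0)\le G_t+\frac{1-t}{t}(\tilde B-B)-\frac1tD(q,\nu_t).$$
The case $\tilde B=B$ identifies the solutions, and the general case gives the supergradient. If $t<1$, then $L_t=B>0$, so $a_t$ has a non-zero $V$-component and (2) gives the level. If $t=1$, then $\nu_t\in\mathbb B$ has level 1. □

We write $\hat\nu(B;q_0)$ for the optimal price. The function $W(\cdot\,;q_0)$ is finite and concave on $(0,\infty)$, since it has a supergradient at every point.

## 4. BUDGET ADDITIVITY

*Definition 4.1.* A belief set $\mathbb B$ is *budget additive* if
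$$\hat\nu(B';q_1)=\hat\nu(B+B';q_0)\tag{5}$$
for all $q_0\in\mathbb R^n$, all $B,B'>0$, and all solutions $q_1$ of (1). A shape $S$ is a *budget additive shape* if every copy $z+\varepsilon S$ that lies in $\operatorname{ri}\mathcal M$, with $z\in\mathbb R^n$ and $\varepsilon>0$, is a budget additive belief set.

Every state with the optimal price is optimal, so (5) extends by induction to any finite sequence of agents. A market is additive for all point beliefs exactly when a point is a budget additive shape.

### 4.1. Preservation of faces

We first remove the budgets from the problem.

LEMMA 4.2 (FACE LEMMA). *For a belief set $\mathbb B$, the following are equivalent.*

(a) *$\mathbb B$ is budget additive.*

(b) *Eq. (5) holds whenever $p(q_0)\in\operatorname{ri}\mathcal M$.*

(c) *For all $a$ and all $0<t<t'\le1$, if $p(q)\in\mathcal M_t^a$ then $\pi_{t'}(q)\in\mathcal M_{t'}^a$.*

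PROOF. Clearly (a) implies (b).

*(c) implies (a).* Let the two agents move the state from $q_0$ to $q_1$ and then to $q_2$. Let $\nu_1,\nu_2$ be the resulting prices, and let $t,t'$ be the parameters given by Lemma 3.1. If $t=1$, that lemma shows that both sides of (5) equal $\nu_1$.

Suppose $t<1$. Then $t'>t$, since otherwise $\nu_2=\pi_{t'}(q_1)=\nu_1$ and the second loss would be $0$ instead of $B'$. Put $a=q_1-q_0$ and $b=q_2-q_1$. By (3) and (c), $\nu_2\in\mathcal M_{t'}^a\cap\mathcal M_{t'}^b$. By (F2) and (3), $\nu_2=\pi_{t'}(q_0)$.

Path independence gives $L(q_2;q_0)\le B+B'$. If $t'<1$, then $\mathcal M^a\cap\mathcal M^b\neq\emptyset$ by (F1). The two losses are then attained at a common point, so equality holds. Lemma 3.1 now gives (5).

*(b) implies (c).* Let $\nu_1=p(q_1)\in\mathcal M_t^a$. We may assume that $a\in V\setminus\{0\}$ and, by continuity, that $t'<1$. Since $g$ has open image, we can scale $a$ down so that $g(\nu_1)-a=g(\nu_0)$ for some $\nu_0\in\operatorname{ri}\mathcal M$. Let $\nu_2=\pi_{t'}(q_1)$, and choose states $q_0,q_2$ with prices $\nu_0,\nu_2$. Then $\nu_1=\pi_t(q_0)$ by (3), and $\nu_2\ne\nu_1$ by (2).

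Put $B=L(q_1;q_0)$ and $B'=L(q_2;q_1)$. We have $B\ge-U(q_1,\nu_0;q_0)=D(q_1,\nu_0)>0$, and likewise $B'>0$. By Lemma 3.1, the two trades are optimal for these budgets, and $\tau(\nu_2)=t'$.

By (b), $\hat\nu(B+s;q_0)=\hat\nu(s;q_1)$ for all $s>0$. The supergradient in Lemma 3.1 is determined by the level of the optimal price. So the concave functions $W(B+s;q_0)$ and $W(s;q_1)$ share a supergradient at every $s>0$, and they differ by a constant. Since $\pi_t(q_1)=\nu_1$, inequality (4) with initial state $q_1$ gives $0\le W(s;q_1)\le s(1-t)/t$. Letting $s\to0$ identifies the constant:
$$W(B+B';q_0)=W(B;q_0)+W(B';q_1).$$

By (b), $q_2$ is optimal from $q_0$ with budget $B+B'$. Thus the gains of the two trades add. The level of $\nu_2$ is $t'<1$, so Lemma 3.1 gives $\nu_2=\pi_{t'}(q_0)$ and $L(q_2;q_0)=B+B'$. Thus the losses add too. With $b=q_2-q_1$, fact (F2) yields $\mathbb B^{a+b}\subseteq\mathbb B^a$ and $\mathcal M^{a+b}\subseteq\mathcal M^a$. Hence $\nu_2\in\mathcal M_{t'}^{a+b}\subseteq\mathcal M_{t'}^a$. □

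### 4.2. Perpendicular steps

*Definition 4.3.* Let $X$ be a proper face of $\mathcal M$. A *step* for $X$ is a vector $b=g(\nu')-g(\nu)$ that is constant on $X$ as a linear function, where
$$\nu\in(1-t)X+t\mu,\qquad\nu'\in(1-t')X+t'\mu$$
for some $\mu\in\operatorname{ri}\mathcal M$ and $0<t<t'<1$. A shape $S$ is *acute* if
$$S^a\subseteq S^b\quad\text{for every }a\in V\setminus\{0\}\text{ and every step }b\text{ for }\mathcal M^a.$$

Steps depend only on the market. They are non-zero, since $\nu\neq\nu'$ by (2) applied to the belief set $\{\mu\}$.

In the terminology of [Devanur et al. n.d.], $\nu$ and $\nu'$ are the points with parameters $1$ and $t'/t$ on a Bregman perpendicular to $\operatorname{aff}X$. Their acute angles assumption gives $b\cdot(\phi(\omega)-x)\ge0$ for $x\in X$ and $\omega\in\Omega$, that is, $X\subseteq\mathcal M^b$. So *their assumption implies that $\mathcal M$ is acute*. Acuteness of $\mathcal M$ is what we mean by acute angles at interior prices.

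Steps can be constructed as follows. Take $x\in\operatorname{ri}X$, $\mu\in\operatorname{ri}\mathcal M$, $t\in(0,1)$, and a state $q$ with price $\nu=(1-t)x+t\mu$. Let $\nu'=(1-t')x'+t'\mu$ minimize $D(q,\cdot)$ over $(1-t')X+t'\mu$. As $t'\downarrow t$, we have $x'\to x$. So $x'\in\operatorname{ri}X$ for all $t'$ slightly above $t$. First-order optimality then shows that $g(\nu')-g(\nu)$ is constant on $X$, and so it is a step.

By (F1), a Minkowski sum of acute shapes is acute. Copies of acute shapes are acute, and so are deformations of acute polytopes.

### 4.3. Main result

THEOREM 4.4 (BUDGET ADDITIVITY). *Under Assumptions 1–3, a shape $S$ is a budget additive shape if and only if both $\mathcal M$ and $S$ are acute. If $\mathcal M$ is acute, there is a polytope $P$, depending only on the market, whose deformations are exactly the budget additive shapes. These include all deformations of $\mathcal M$.*

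A point is trivially acute. So under Assumption 1 the theorem contains the budget additivity theorem of [Devanur et al. n.d.]. For positive budgets it also removes their requirement that the initial price lie in $\mathcal M$. Zero budgets do not move a price in $\mathcal M$, so nothing is lost by excluding them.

PROOF. We use two lemmas, proved in the next subsection. The Polytope Lemma says that if $\mathcal M$ is acute, then the acute shapes are polytopes and are exactly the deformations of one polytope $P$. It therefore remains to prove the first sentence of the theorem. The Segment Lemma supplies a local form of condition (c) of the Face Lemma.

*Sufficiency.* Let $\mathcal M$ and $S$ be acute, and let $\mathbb B\subseteq\operatorname{ri}\mathcal M$ be a copy of $S$. Suppose $p(q)\in\mathcal M_t^a$, with $0<t<1$ and $a\in V\setminus\{0\}$. The set
$$J=\{s\in[t,1]:\pi_s(q)\in\mathcal M_s^a\}$$
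is closed and contains $t$. Let $s\in J$ with $s<1$, and let $\bar q$ have price $\nu=\pi_s(q)$. Then $\nu$ lies in both $\mathcal M_s^a$ and $\mathcal M_s^{g(\nu)-q}$.

By the Segment Lemma, for all $s'$ slightly above $s$, the point $\nu'=\pi_{s'}(\bar q)$ lies in both $\mathcal M_{s'}^a$ and $\mathcal M_{s'}^{g(\nu)-q}$. By (3) it also lies in $\mathcal M_{s'}^{g(\nu')-g(\nu)}$. Fact (F2) puts it in $\mathcal M_{s'}^{g(\nu')-q}$, so $\nu'=\pi_{s'}(q)$ and $s'\in J$. It follows that $J=[t,1]$, and the Face Lemma applies.

*Necessity.* Let $S$ be a budget additive shape, translated so that $0\in S$. Let $X$ be a proper face of $\mathcal M$, and let $b=g(\nu')-g(\nu)$ be a step for $X$, with $\mu,t,t'$ as in Definition 4.3. Take any $a\in\operatorname{ri}K(X)$ and any $y\in S^a$.

For small $\varepsilon>0$, the belief set $\mu+\varepsilon S$ is budget additive. Form the sets $\mathcal M_s$ and projections $\pi_s$ for this belief set. The price $\nu_\varepsilon=\nu+t\varepsilon y$ lies in $\mathcal M_t^a$. Choose $q_\varepsilon$ with this price, and put
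$$\nu'_\varepsilon=\pi_{t'}(q_\varepsilon),\qquad b_\varepsilon=g(\nu'_\varepsilon)-g(\nu_\varepsilon).$$
The Face Lemma and (3) give $\nu'_\varepsilon\in\mathcal M_{t'}^a\cap\mathcal M_{t'}^{b_\varepsilon}$. By (F1) and (F2),
$$\sigma_Z(a+b_\varepsilon)=\sigma_Z(a)+\sigma_Z(b_\varepsilon)\qquad\text{for }Z=\mathcal M\text{ and }Z=S.\tag{6}$$

Since $\nu'_\varepsilon$ lies in $\mathcal M_{t'}^a=(1-t')X+t'\mu+t'\varepsilon S^a$, it also minimizes $D(q_\varepsilon,\cdot)$ over that face. As $\varepsilon\to0$, it therefore converges to the Bregman projection onto $(1-t')X+t'\mu$ of a state with price $\nu$. This projection is $\nu'$, because $b$ is constant on $X$. Hence $b_\varepsilon\to b$.

Passing to the limit in (6) shows that $Z^a\cap Z^b\ne\emptyset$ for every $a\in\operatorname{ri}K(X)$. Since $b$ is constant on $X$, the vector $a-\eta b$ also lies in $\operatorname{ri}K(X)$ for small $\eta>0$. Then (F2) gives $Z^a=Z^{a-\eta b}\cap Z^{\eta b}\subseteq Z^b$. So $\mathcal M$ and $S$ are acute. □

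If $\dim\mathcal M\ge2$, a Euclidean ball in $V$ is not a polytope. So in every such market some ball is a belief set that is not budget additive.

### 4.4. Polytope Lemma and Segment Lemma

LEMMA 4.5 (POLYTOPE LEMMA). *Suppose that $\mathcal M$ is acute. Then every acute shape is a polytope, and the acute shapes are exactly the deformations of one polytope $P$.*

PROOF. Fix one step $b_X$ for each proper face $X$ of $\mathcal M$. Since $\mathcal M$ is acute, $b_X\in K(X)\setminus\{0\}$. We claim that each $a\in V$ has coefficients $c_X\ge0$, independent of $S$, such that
$$a=\sum_Xc_Xb_X\quad\text{and}\quad\sigma_S(a)=\sum_Xc_X\sigma_S(b_X)\ \text{ for all acute }S.\tag{7}$$

We use induction on $\dim K(\mathcal M^a)$. The case $a=0$ is trivial. Otherwise let $X=\mathcal M^a$, and let $c$ be the largest number with $a-cb_X\in K(X)$. It exists because $K(X)$ is closed and pointed, and it is positive because $a\in\operatorname{ri}K(X)$. For $0<c'<c$, the vector $a-c'b_X$ lies in $\operatorname{ri}K(X)$. Acuteness and (F2) give
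$$\sigma_S(a)=\sigma_S(a-c'b_X)+c'\sigma_S(b_X).$$
By continuity this also holds for $c'=c$. The vector $a-cb_X$ lies in a proper face of $K(X)$, so the induction hypothesis applies to it. This proves (7).

By (7), an acute $S$ is cut out of the affine space $S+V$ by the finitely many inequalities $b_X\cdot y\ge\sigma_S(b_X)$. So it is a polytope. Also by (7), the functions $\sigma_S$ on $V$, for acute $S$, span a finite-dimensional space. Choose acute $S_1,\dots,S_k$ whose functions span it, and let $P=\mathcal M+S_1+\dots+S_k$.

Each $\sigma_{S_i}$ is linear on the normal cones of $P$. Hence so is $\sigma_S$ for every acute $S$, which makes $S$ a deformation of $P$. Conversely, $P$ is acute, so its deformations are acute. □

LEMMA 4.6 (SEGMENT LEMMA). *Let $\mathcal M$ and $\mathbb B$ be acute, let $0<t<1$, and let $\nu=p(q)$ lie on the relative boundary of $\mathcal M_t$. For all $t'$ slightly above $t$, we have $\pi_{t'}(q)\in\mathcal M_{t'}^a$ for every $a$ with $\nu\in\mathcal M_t^a$.*

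PROOF. By Lemma 4.5, $\mathcal M_t$ is a polytope. So $\nu\in\operatorname{ri}\mathcal M_t^{a_0}$ for some $a_0\in V\setminus\{0\}$. Let $X=\mathcal M^{a_0}$. Relative interiors add under Minkowski sums, so $\nu=(1-t)x+t\mu$ with $x\in\operatorname{ri}X$ and $\mu\in\mathbb B^{a_0}$.

For $t'$ slightly above $t$, Section 4.2 gives a point $\nu'\in(1-t')X+t'\mu$ such that $b=g(\nu')-g(\nu)$ is a step for $X$. Acuteness gives $X\subseteq\mathcal M^b$ and $\mu\in\mathbb B^b$. Hence $\nu'\in\mathcal M_{t'}^b$, and $\nu'=\pi_{t'}(q)$ by (3).

Now suppose $\nu\in\mathcal M_t^a$. By (F1), $x\in\mathcal M^a$ and $\mu\in\mathbb B^a$. As $x\in\operatorname{ri}X$, we get $X\subseteq\mathcal M^a$. Therefore $\nu'\in\mathcal M_{t'}^a$. □

## 5. BUDGET ADDITIVE BELIEFS IN PARTICULAR MARKETS

We write $\mathbf 1_A$ for the indicator vector of $A$, and $\mu(A)=\sum_{i\in A}\mu_i$.

### 5.1. Cores

A function $v$ on the subsets of a finite set $N$, with $v(\emptyset)=0$, is *supermodular* if $v(A\cup A')+v(A\cap A')\ge v(A)+v(A')$ for all $A,A'$. By a *core* we mean a set
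$$\{y\in\mathbb R^N:y(N)=v(N),\ y(A)\ge v(A)\text{ for all }A\subseteq N\}$$
with $v$ supermodular. When the core consists of probability vectors, $v$ is called a *convex capacity*.

Every $a\in\mathbb R^N$ has a level set decomposition $a=c_0\mathbf 1_N+\sum_kc_k\mathbf 1_{A_k}$, where $N\supsetneq A_1\supsetneq A_2\supsetneq\cdots$ are non-empty and $c_k>0$ for $k\ge1$. The greedy theorem [Edmonds 1970; Shapley 1971] states that the core $S$ of a supermodular $v$ is non-empty and satisfies
$$\sigma_S(a)=c_0v(N)+\sum_kc_kv(A_k).\tag{8}$$

Now let $\mathcal M$ be a product of simplices, as in Example 2.3. For $a\in\mathbb R^n$, let $Y_j(a)$ be the set of $i\in N_j$ with $a_i>\min_{k\in N_j}a_k$. Then $\mathcal M^a$ consists of the prices that vanish on $\bigcup_jY_j(a)$.

LEMMA 5.1. *If a shape $S$ is a product of cores, one for each block, then $S^a\subseteq S^{\mathbf 1_{Y_j(a)}}$ for all $a$ and $j$. Conversely, if $S^a\cap S^{\mathbf 1_{Y_j(a)}}\neq\emptyset$ for all $a$ and $j$, then $S$ is a product of cores.*

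PROOF. By (8), a minimizer $y$ of $a$ over a core has $y(A_k)=v(A_k)$ for every $k$. The set $Y_j(a)$ is either empty or the first level set in its block. This proves the first claim.

For the converse, suppose $Y=Y_j(a)\ne\emptyset$, and let $c$ be the gap between the two smallest values of $a$ on $N_j$. For $0<c'<c$ we have $Y_j(a-c'\mathbf 1_Y)=Y$. By (F2) and continuity,
$$\sigma_S(a)=\sigma_S(a-c\mathbf 1_Y)+c\,\sigma_S(\mathbf 1_Y).$$
Repeat this until $a$ is constant on each block, and note that each $\mathbf 1_{N_j}$ is constant on $S$. We find that $\sigma_S(a)$ is the sum over the blocks of the right side of (8), with $v_j(A)=\sigma_S(\mathbf 1_A)$ for $A\subseteq N_j$. In particular,
$$v_j(A\cup A')+v_j(A\cap A')=\sigma_S(\mathbf 1_A+\mathbf 1_{A'})\ge v_j(A)+v_j(A').$$
So each $v_j$ is supermodular. The product of their cores has the same function $\sigma$ as $S$, and hence equals $S$. □

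### 5.2. LMSR and the quadratic cost

For these two costs we can classify individual belief sets, with no hypothesis on their other copies.

THEOREM 5.2 (LMSR). *For independent LMSRs, a belief set $\mathbb B\subseteq\operatorname{ri}\mathcal M$ is budget additive if and only if it is a product of cores, one for each block. For a single LMSR, it is budget additive if and only if it is the core of a convex capacity.*

PROOF. Fix sets $Y_j\subsetneq N_j$, not all empty. Let $Y=\bigcup_jY_j$, and let $X$ be the face of prices that vanish on $Y$. Every proper face has this form.

We first compute the steps. Suppose $\nu\in(1-t)X+t\mu$ and $\nu'\in(1-t')X+t'\mu'$, where $0<t<t'<1$ and $\mu,\mu'\in\operatorname{ri}\mathcal M$ agree on $Y$. Suppose also that $b=g(\nu')-g(\nu)$ is constant on $X$, and put $y_j=\mu(Y_j)$. The ratio $\nu'_i/\nu_i$ equals $t'/t$ on $Y$. It is constant on $N_j\setminus Y_j$, so there it equals $(1-t'y_j)/(1-ty_j)$. Up to a constant on each block,
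$$b=\sum_jh_j(y_j)\mathbf 1_{Y_j},\qquad h_j(y)=\beta_j\ln\frac{t'(1-ty)}{t(1-t'y)}.\tag{9}$$
Each $h_j$ is positive and strictly increasing on $[0,1]$.

*Sufficiency.* By (9), Lemma 5.1 and (F2), every product of cores is acute. The polytope $\mathcal M$ is such a product. So Theorem 4.4 applies.

*Necessity.* Let $\mathbb B$ be budget additive. Let $O$ be the set of vectors that are positive on $Y$ and zero elsewhere. Call $a\in O$ *generic* if all points of $\mathbb B^a$ agree on $Y$. This holds wherever the concave function $\sigma_{\mathbb B}|_O$ is differentiable, so generic vectors are dense in $O$. For generic $a$, put $y_j(a)=\mu(Y_j)$, where $\mu\in\mathbb B^a$.

Let $t=1/(n+2)$, and let $x\in X$ be uniform on each $N_j\setminus Y_j$. Take a generic $a$, a point $\mu\in\mathbb B^a$, and a state $q$ with price $\nu=(1-t)x+t\mu$. For $i\notin Y$ we have $\nu_i\ge(1-t)/n>t$. So for all $t'$ slightly above $t$, the price $\nu'=\pi_{t'}(q)$ has $\nu'_i>t'$ for $i\notin Y$.

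By the Face Lemma, $\nu'=(1-t')x'+t'\mu'$ with $x'\in X$ and $\mu'\in\mathbb B^a$. The bound on $\nu'_i$ forces $x'\in\operatorname{ri}X$. Let $b=g(\nu')-g(\nu)$. By (3) and (F1), $x'\in\mathcal M^b$ and $\mu'\in\mathbb B^b$. The first inclusion makes $b$ constant on $X$, so (9) applies. The second then reads
$$\sum_jh_j(y_j(a))\,\bigl(\tilde\mu(Y_j)-y_j(a)\bigr)\ge0\qquad\text{for all }\tilde\mu\in\mathbb B.$$

Take two generic vectors $a,\tilde a$ and a value of $t'$ that works for both. Use $\tilde\mu\in\mathbb B^{\tilde a}$ in the inequality for $a$, exchange the roles, and add:
$$\sum_j\bigl(h_j(y_j(a))-h_j(y_j(\tilde a))\bigr)\bigl(y_j(a)-y_j(\tilde a)\bigr)\le0.$$
Since the $h_j$ are strictly increasing, $y_j(a)$ has the same value $y_j^*$ for all generic $a$.

By compactness, for every $a$ in the closure of $O$, the face $\mathbb B^a$ contains a point $\mu$ with $\mu(Y_j)=y^*_j$ for all $j$. Taking $a=\mathbf 1_{Y_j}$ shows that $y_j^*=\sigma_{\mathbb B}(\mathbf 1_{Y_j})$. Hence $\mathbb B^a\cap\mathbb B^{\mathbf 1_{Y_j}}\ne\emptyset$ for all $a\in O$. Up to a constant on each block, every vector is zero or lies in such a set $O$. Lemma 5.1 completes the proof. □

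For example, consider LMSR on three outcomes. The belief "each outcome has probability between 0.2 and 0.4" is a core, so it is budget additive. The belief "each outcome has probability at least 0.1, and the first is at least as likely as the second" is not. Indeed, for $a=(3,0,1)$ its unique minimizer is $(0.1,0.1,0.8)$, which does not minimize $\mu_1+\mu_3$, contrary to Lemma 5.1.

The next theorem shows that the class of shapes guaranteed by Theorem 4.4, the deformations of $\mathcal M$, cannot be enlarged in general.

THEOREM 5.3 (QUADRATIC COST). *Under the quadratic cost, every budget additive belief set is a deformation of $\mathcal M$. If $\mathcal M$ is acute, the converse holds, and we can take $P=\mathcal M$.*

PROOF. Let $\mathbb B$ be budget additive and let $x$ be a vertex of $\mathcal M$. For a dense set of $a\in\operatorname{ri}K(\{x\})$, the face $\mathbb B^a$ is a single point $\mu$. Apply the Face Lemma with $t=1/2$, $t'=1$ and $q=(x+\mu)/2$. It gives $\pi_1(q)=\mu$, so $\mu\in\mathbb B^{\mu-x}$ by (3). Thus $\mu$ is the Euclidean projection of $x$ onto $\mathbb B$, which does not depend on $a$. By continuity, $\sigma_{\mathbb B}$ is linear on $K(\{x\})$. Every normal cone of $\mathcal M$ lies in the normal cone of a vertex, so $\mathbb B$ is a deformation of $\mathcal M$. The converse is part of Theorem 4.4. □

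### 5.3. Complete markets

Let $\mathcal M=\Delta_{[n]}$, with any cost that satisfies Assumptions 1 and 2. Call a non-empty event $T\subseteq[n]$ *separable* if, for all $i,j\in T$, the difference $g_i(\nu)-g_j(\nu)$ depends only on the conditional prices $(\nu_k/\nu(T))_{k\in T}$. Call the market *steep* if $\|g(\nu)\|\to\infty$ as $\nu$ approaches the relative boundary of $\mathcal M$. LMSR is steep, and all of its events are separable.

The *Möbius coefficients* of the core $S$ of $v$ are defined by $v(A)=\sum_{\emptyset\ne T\subseteq A}w(T)$. Eq. (8) becomes
$$\sigma_S(a)=\sum_{T\ne\emptyset}w(T)\min_{i\in T}a_i=\sum_{T\ne\emptyset}w(T)\,\sigma_{\Delta_T}(a).\tag{10}$$
By Möbius inversion, the functions $\sigma_{\Delta_T}$ are linearly independent, even when restricted to indicator vectors.

We need two observations about steps.

**(S1)** *Let $Y,Z$ partition $[n]$ into non-empty sets. The steps for $\Delta_Z$ are the vectors $g(\nu')-g(\nu)$ that are constant on $Z$, where $\nu,\nu'\in\operatorname{ri}\mathcal M$ and $\nu'=\lambda\nu$ on $Y$ for some $\lambda>1$.*

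Every step has this form, with $\lambda=t'/t$. Conversely, take $t'$ slightly above $\nu'(Y)$ and put $t=t'/\lambda$. Let $\mu=\nu'/t'$ on $Y$, and spread the remaining mass of $\mu$ uniformly on $Z$. This mass is small, so $\nu-t\mu$ and $\nu'-t'\mu$ are non-negative and supported on $Z$, as Definition 4.3 requires.

**(S2)** *If, for every $k\notin T$, all steps for the vertex $e_k$ are constant on $T$, then $T$ is separable.*

Indeed, by (S1), rescaling a coordinate $k\notin T$ of $\nu$ and renormalizing leaves $g_i-g_j$ unchanged for $i,j\in T$. Such moves connect any two interior prices with the same conditional prices on $T$.

THEOREM 5.4 (STEEP COMPLETE MARKETS). *Consider a steep complete market in which $\mathcal M$ is acute. A shape is a budget additive shape if and only if it is a core whose Möbius coefficients vanish on all non-separable events. In Theorem 4.4 we can take*
$$P=\sum_{T\text{ separable}}\Delta_T.$$

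PROOF. By (10), a core of the stated kind is a deformation of this $P$. By Theorem 4.4, it remains to show that $P$ is acute and that every acute shape is a core of the stated kind.

*$P$ is acute.* Let $T$ be separable, and let $b$ be a step for $\mathcal M^a=\Delta_Z$. If $T\cap Z=\emptyset$, the step preserves conditional prices on $T$. So $b$ is constant on $T$, and $\Delta_T^b=\Delta_T$. If $T\cap Z\ne\emptyset$, then $\Delta_T^a=\Delta_{T\cap Z}$. This face lies in $\Delta_T^b$, since $b$ takes its minimum on all of $Z$ by acuteness of $\mathcal M$. So each $\Delta_T$ is acute, and so is their sum.

*An acute shape $S$ is a core.* Fix a partition $Y,Z$ as in (S1) and a state $q$ with price $\nu\in\operatorname{ri}\mathcal M$. For $1<\lambda<1/\nu(Y)$, let $\nu^\lambda$ minimize $D(q,\cdot)$ over the prices in $\mathcal M$ that equal $\lambda\nu$ on $Y$. The minimum exists by lower semicontinuity, and this set of prices meets $\operatorname{ri}\mathcal M$. By steepness, the derivative of $R$ from a boundary point toward an interior point is $-\infty$ [Rockafellar 1970, Lemma 26.2]. Hence $\nu^\lambda\in\operatorname{ri}\mathcal M$. By first-order optimality and (S1), $b^\lambda=g(\nu^\lambda)-g(\nu)$ is a step for $\Delta_Z$.

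As $\lambda\uparrow1/\nu(Y)$, the price $\nu^\lambda$ approaches the boundary, so $\|b^\lambda\|\to\infty$. Let $\eta=\min_i\nu_i$. For $i,j\in Y$, both points $\nu^\lambda\pm\eta(e_i-e_j)$ lie in $\mathcal M$. Convexity and bounded loss give
$$\eta\,|g_i(\nu^\lambda)-g_j(\nu^\lambda)|\le\max_{\mathcal M}R-\min_{\mathcal M}R<\infty.$$
Also, $b^\lambda$ is constant and minimal on $Z$. So, up to a constant vector, $b^\lambda=r_\lambda\mathbf 1_Y+O(1)$ with $r_\lambda\to+\infty$. If $\mathcal M^a=\Delta_Z$, then $S^a\subseteq S^{b^\lambda/r_\lambda}$, and in the limit $S^a\subseteq S^{\mathbf 1_Y}$. By Lemma 5.1, $S$ is a core.

*Its coefficients vanish on non-separable events.* Let $b$ be a step for a vertex $e_k$, shifted by a constant so that $b_k=0$. Then $b\ge0$. Let $a$ be zero at $k$ and positive elsewhere. Acuteness gives $\sigma_S(a+sb)-s\sigma_S(b)=\sigma_S(a)$ for all $s>0$.

Expand this using (10). The terms with $k\in T$ vanish. Let $T_b$ be the set of minimizers of $b$ in $T$. For large $s$ we obtain
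$$\sum_{T\not\ni k}w(T)\bigl(\sigma_{\Delta_{T_b}}(a)-\sigma_{\Delta_T}(a)\bigr)=0.$$
By continuity, this holds for the indicator vectors of all subsets of $[n]\setminus\{k\}$. An event on which $b$ is not constant is never of the form $T_b$. By linear independence, $w(T)=0$ for every such event $T\not\ni k$. So if $w(T)\ne0$, the hypothesis of (S2) holds, and $T$ is separable. □

*Example 5.5.* Partition the outcomes into groups, and let $C$ be the conjugate of the nested entropy
$$R(\nu)=\sum_i\nu_i\ln\nu_i+\sum_{\text{groups }H}\nu(H)\ln\nu(H)$$
on the simplex. Up to a common constant, $g_i(\nu)=\ln\nu_i+\ln\nu(H)$ for $i\in H$. This market satisfies Assumptions 1 and 2 and is steep. Its separable events are the subsets of a single group and the unions of groups.

To see that $\mathcal M$ is acute, take a step as in (S1), and put $r_i=\nu'_i/\nu_i$ and $r_H=\nu'(H)/\nu(H)$. The product $r_ir_H$, where $i\in H$, has a common value $\kappa$ on $Z$. So $r_i$ is constant on each $H\cap Z$. Some $i\in Z$ has $r_i<1$, which gives $\kappa<\lambda$. This forces $r_i<\lambda$ throughout $Z$. For $j\in H\cap Y$, we then have $r_jr_H=\lambda r_H>\kappa$ if $H$ meets $Z$, and $r_jr_H=\lambda^2>\kappa$ otherwise. So the step is minimal on $Z$.

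By Theorem 5.4, the budget additive shapes of this market are the cores whose Möbius coefficients are supported on subsets of groups and unions of groups.

Our last result needs neither steepness nor acute angles as a hypothesis.

THEOREM 5.6 (UNIQUENESS OF LMSR). *For a complete market with $n\ge3$ outcomes, under Assumptions 1–3, the following are equivalent.*

(a) *Every core in $\operatorname{ri}\mathcal M$ is budget additive.*

(b) *Every segment in $\operatorname{ri}\mathcal M$ parallel to some $e_i-e_j$ is budget additive.*

(c) *For some $\beta>0$, the function $R(\nu)-\beta\sum_i\nu_i\ln\nu_i$ is affine on $\operatorname{ri}\mathcal M$. That is, trades between interior prices pay as they do in LMSR with liquidity $\beta$.*

PROOF. An affine term in $R$ does not change the steps. So under (c), all cores are acute by (9) and Lemma 5.1, and (a) follows from Theorem 4.4. The segments in (b) are cores, so (a) implies (b).

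Assume (b). By Theorem 4.4, each $\Delta_{\{i,j\}}$ is acute. For $k\notin\{i,j\}$, the vector $a=-e_k$ has $\mathcal M^a=\{e_k\}$ and is constant on $\{i,j\}$. So all steps for $e_k$ are constant on $\{i,j\}$, and this pair is separable by (S2). The rest is the classical passage from independence of irrelevant alternatives to the logit form; compare [Luce 1959].

There are continuous functions $f_{ij}:\mathbb R\to\mathbb R$ with $g_i(\nu)-g_j(\nu)=f_{ij}(\ln\nu_i-\ln\nu_j)$. For distinct $i,j,k$ they satisfy
$$f_{ij}(x)+f_{jk}(y)=f_{ik}(x+y)\qquad\text{for all }x,y\in\mathbb R.$$
After subtracting their values at zero, the three functions coincide and are additive. By continuity they are linear. Also $f_{ji}(x)=-f_{ij}(-x)$, and any two pairs are linked through triples. So all the $f_{ij}$ are affine with one slope $\beta$. Thus $R(\nu)-\beta\sum_i\nu_i\ln\nu_i$ has constant gradient on $\operatorname{ri}\mathcal M$. Strict convexity gives $\beta>0$. □

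## 6. CONCLUSIONS

We extended budget additivity from point beliefs to belief sets. Under our standing assumptions, the condition that makes budgets add for points also makes them add for every deformation of the price polytope. The full class of budget additive shapes is then described by one polytope. This polytope distinguishes market makers that are all additive for point beliefs. Among complete markets with at least three outcomes, only LMSR is additive for every agent who is unsure just about how probability is divided between two outcomes.

For a general cost, our explicit classification concerns shapes, and an individual belief set is characterized by the less explicit Face Lemma. We have not treated belief sets that touch the boundary of the price polytope, or costs without informative prices.

## REFERENCES

ABERNETHY, J., CHEN, Y., AND VAUGHAN, J. W. 2011. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*. 297–306.

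ARDILA, F., BENEDETTI, C., AND DOKER, J. 2010. Matroid polytopes and their volumes. *Discrete and Computational Geometry 43*, 841–854.

BURGER, M., GILBOA, G., MOELLER, M., ECKARDT, L., AND CREMERS, D. 2016. Spectral decompositions using one-homogeneous functionals. arXiv:1601.02912.

CHAMBERS, C. P. 2008. Proper scoring rules for general decision models. *Games and Economic Behavior 63*, 32–40.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. arXiv:1510.02045.

EDMONDS, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. 69–87.

FORTNOW, L. AND SAMI, R. 2012. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712.

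FUJISHIGE, S. 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research 5*, 186–196.

GORMAN, W. M. 1968. The structure of utility functions. *Review of Economic Studies 35*, 367–390.

GRÜNWALD, P. D. AND DAWID, A. P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics 32*, 1367–1433.

HANSON, R. 2007. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets 1*, 3–15.

HUBER, P. J. AND STRASSEN, V. 1973. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics 1*, 251–263.

LUCE, R. D. 1959. *Individual Choice Behavior*. Wiley.

POSTNIKOV, A. 2009. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices 2009*, 1026–1106.

ROCKAFELLAR, R. T. 1970. *Convex Analysis*. Princeton University Press.

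SCHIED, A. 2005. Optimal investments for robust utility functionals in complete market models. *Mathematics of Operations Research 30*, 750–764.

SHAPLEY, L. S. 1971. Cores of convex games. *International Journal of Game Theory 1*, 11–26.
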